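# A sharp uniform spectral gap for complex roots of maximal multiplicity in single-delay equations of even order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear retarded equation of even order $n$ with a single delay $\tau$, prescribing two nonreal roots $\sigma_0\pm i\theta_0$ of multiplicity $n$ determines all the coefficients. We show that every other root then has real part less than $\sigma_0-\delta_*/\tau$, where $\delta_*=0.6103\ldots$ depends neither on the order nor on the frequency. The constant is $\delta_*=2\lambda^2/(1+\lambda^2)$, with $\lambda=0.6627\ldots$ the Laplace limit. It is the largest constant valid for all even orders, since a real root approaches the bound along a sequence with $n\to\infty$ and $\tau\theta_0/n\to2\lambda$. The proof combines a least-squares factorization of the characteristic function with non-asymptotic estimates for a system of Painlevé V type. Consequences for delayed resonators are also given.

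## 1. Introduction

This paper is concerned with the retarded equation

$$y^{(n)}(t)+\sum_{j=0}^{n-1}a_jy^{(j)}(t)+\sum_{j=0}^{n-1}\alpha_jy^{(j)}(t-\tau)=0,\tag{1}$$

with real coefficients and delay $\tau>0$. The long-time behavior of its solutions is governed by the roots of the quasipolynomial

$$\Delta(s)=s^n+\sum_{j=0}^{n-1}a_js^j+e^{-s\tau}\sum_{j=0}^{n-1}\alpha_js^j,\tag{2}$$

of which finitely many lie in any right half-plane (see Hale and Verduyn Lunel (1993)). Once the $2n$ coefficients have been used to assign $2n$ roots, no freedom is left to act on the others. Such a design is useful when the assigned roots are *strictly dominant*, that is, when they lie strictly to the right of all other roots.

A real root of multiplicity $2n$ is always strictly dominant. This instance of *multiplicity-induced dominance* was studied for $n=2$ by Boussaada et al. (2020), proved for every $n$ by Mazanti et al. (2021), and extended to other single-delay equations by Boussaada et al. (2022a). Vibration control calls for complex roots instead, as in the delayed resonator of Olgac and Holm-Hansen (1994). The closest work to ours is Mazanti et al. (2020), where it is shown for $n=2$ that any nonreal conjugate pair can be assigned with multiplicity two and is then strictly dominant.

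Strict dominance does not tell how quickly the assigned modes take over. This is measured by the following quantity.

**Definition 1.** If $s_0$ and $\overline{s_0}$ are roots of $\Delta$, the *spectral gap* of this pair is

$$\operatorname{Re}s_0-\sup\{\operatorname{Re}s\mid\Delta(s)=0,\ s\neq s_0,\ s\neq\overline{s_0}\}.$$

The computations of Mazanti et al. (2020, Section 3.1) show that the gap depends on the frequency $\operatorname{Im}s_0$ in an irregular way. As the frequency grows, the real parts of the unassigned roots oscillate, and a real root comes in from the left and overtakes them before turning back. This suggests two questions.

**(Q1)** Can the frequency, or the order, be chosen so that the gap is arbitrarily small compared with $1/\tau$?

**(Q2)** If not, what is the best lower bound, and which roots approach it?

Theorem 2 answers both questions for even orders. We know of no earlier lower bound for the gap of such a pair that is uniform in the frequency, even for $n=2$. For a real root of multiplicity $2n$, a gap of $1/\tau$ would follow from a statement of Tsvetkov (1941) on Whittaker functions. That statement is false in its full generality, and its correction by Boussaada et al. (2022b) gives no uniform gap.

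Section 2 states and proves the theorem, and Section 3 discusses examples.

## 2. Main result

For $y>0$, let

$$\eta(y)=\sqrt{1+y^2}+\log\frac{y}{1+\sqrt{1+y^2}}.\tag{3}$$

Since $\eta'(y)=\sqrt{1+y^2}/y$, this function is increasing and concave. Its zero $\lambda=0.66274\ldots$ is the *Laplace limit*. Set

$$M=1+\lambda^{-2}=3.2767\ldots,\qquad\delta_*=\frac2M=\frac{2\lambda^2}{1+\lambda^2}=0.6103\ldots\tag{4}$$

**Theorem 2.** *Let $n\ge2$ be even, $\tau>0$, and $s_0=\sigma_0+i\theta_0$ with $\sigma_0\in\mathbb R$ and $\theta_0>0$.*

*(a) There is exactly one choice of real coefficients in (2) for which $s_0$ and $\overline{s_0}$ are roots of multiplicity at least $n$. Their multiplicity is then exactly $n$.*

*(b) For this choice, every other root $s$ of $\Delta$ satisfies*

$$\operatorname{Re}s<\sigma_0-\frac{\delta_*}{\tau}.$$

*(c) No larger constant is valid for all even orders and all frequencies. More precisely, fix $\sigma_0$ and $\tau$. For large even $n$ there are frequencies $\theta_0=\theta_{0,n}$ for which $\Delta$ has a real root $x_n$ and, as $n\to\infty$,*

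$$\frac{\tau\theta_{0,n}}{n}\to2\lambda,\qquad x_n\to\sigma_0-\frac{\delta_*}{\tau}.$$

*Remark 3.* The contribution of this paper is (b) and (c). Assertion (a) and strict dominance are preliminary steps. They are continuous-time counterparts of the result of Kumaresan (1983) that the extraneous zeros of a minimum-norm prediction filter lie in the unit disk. The system (6) below is a Krein system (see Denisov (2006)). The compatibility argument in Lemma 6 is the classical one for Painlevé V, as in Jimbo et al. (1980) and Claeys and Krasovsky (2015). The value $2\lambda$ is also known as a critical value for polynomials orthogonal with respect to an oscillatory weight (Deaño (2014)). We prove everything we use from these theories.

Replacing $\Delta(s)$ by $\theta_0^{-n}\Delta(\sigma_0+\theta_0s)$ preserves the form (2), changes the delay to $\tau\theta_0$, and preserves the product of the delay and the gap. **For the rest of this section we therefore take $s_0=i$** and regard $\tau>0$ as a variable. A dot denotes $\partial/\partial\tau$, and a subscript indicates the value of the delay when needed.

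### 2.1 A factorization of $\Delta$

Let $m=n/2$ and $R(s)=(s^2+1)^m$. Let $V$ be the complex span of the functions $t^je^{\pm it}$, $0\le j<m$. It is invariant under translation, reflection, conjugation and differentiation. The Laplace transform $\mathcal L$ maps it bijectively onto $\{P/R\mid\deg P<n\}$.

There is a unique $k=k_\tau\in V$ such that

$$\int_0^\tau k(t)v(t)\,dt=v(0)\qquad\text{for all }v\in V.$$

It is real and depends smoothly on $\tau$. Put $K=k(0)=\int_0^\tau k^2>0$ and $A=k(\tau)$. Define the rational functions $p=1-\mathcal Lk$ and $q=\mathcal L[k(\tau+\cdot)]$, and let

$$F(s)=1-\int_0^\tau k(t)e^{-st}\,dt=p(s)+q(s)e^{-s\tau}.\tag{5}$$

By the definition of $k$, the function $F$ vanishes to order at least $m$ at $\pm i$. Hence $E=F/R$ is entire. We write $E^*(s)=e^{-s\tau}E(-s)$.

**Lemma 4.** *The function $\Delta=RF=R^2E$ is the only quasipolynomial (2) vanishing to order at least $n$ at $\pm i$. One has*

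$$\dot K=-A^2,\qquad\dot E=-AE^*,\qquad\dot E^*=-sE^*-AE.\tag{6}$$

*As $\tau\to0$, locally uniformly in $s$,*

$$\tau A\to-n,\qquad\tau^{-n}E(s)\to c_n:=\frac{n!}{(2n)!}.\tag{7}$$

*Moreover, $E$ has no zero with $\operatorname{Re}s\ge0$.*

*Proof.* The function $RF$ has the form (2). The difference of two solutions of the assignment problem is $P_1+Q_1e^{-s\tau}$, with $\deg P_1,\deg Q_1<n$. Take $v\in V$ with $\mathcal Lv=P_1/R$. Then

$$\int_0^\tau v(t)e^{-st}\,dt=\frac{P_1+Q_2e^{-s\tau}}{R},\qquad\deg Q_2<n.$$

The left side is entire, so $R$ divides $Q_1-Q_2$, and $Q_1=Q_2$. The integral therefore vanishes to order at least $m$ at $\pm i$. Thus $v$ is orthogonal to $V$ in $L^2(0,\tau)$, so $v=0$ and $P_1=Q_1=0$.

Differentiating the definition of $k$ gives

$$\int_0^\tau\dot k\,v=-Av(\tau)=-A\int_0^\tau k(\tau-t)v(t)\,dt.$$

Hence $\dot k(t)=-Ak(\tau-t)$, and (6) follows from (5).

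The functions $x\mapsto v(\tau x)$, $v\in V$, are the solutions of $(d^2/dx^2+\tau^2)^mw=0$. This equation has a fundamental system which is continuous in $\tau$ and spans the polynomials of degree less than $n$ at $\tau=0$. Consequently, uniformly on $[0,1]$,

$$\tau k_\tau(\tau x)\to k_0(x)=\sum_{j<n}(2j+1)\mathsf P_j(1-2x),$$

where the $\mathsf P_j$ are the Legendre polynomials. As $n$ is even, $k_0(1)=-n$.

The monic Legendre polynomial of degree $n$ on $[0,1]$ takes the value $n!^2/(2n)!$ at $0$, so $\int_0^1k_0(x)x^n\,dx=-n!^2/(2n)!$. It follows that $F(z/\tau)$ converges locally uniformly to

$$1-\int_0^1k_0(x)e^{-zx}\,dx=c_nz^n+O(z^{n+1}).$$

Dividing by $(z^2+\tau^2)^m$ and using the maximum principle, we obtain (7).

Finally, (6) and (7) give

$$|E_\tau(s)|^2-|E^*_\tau(s)|^2=2\operatorname{Re}s\int_0^\tau|E_t^*(s)|^2\,dt.\tag{8}$$

This is positive when $\operatorname{Re}s>0$. If $E_\tau(i\omega)=0$ with $\omega$ real, then also $E_\tau^*(i\omega)=0$. By (6), $E_t(i\omega)=0$ for all $t>0$, contrary to (7). $\square$

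This proves Theorem 2(a). It also shows that the unassigned roots are the zeros of $E$.

We need one more identity. For $s\ne\pm i$, let $v\in V$ solve $sv-v'=k$. Then $p(s)=1-v(0)$ and $q(s)=v(\tau)$. Multiplying the equation by $\overline v$, integrating, and taking real parts yields

$$|p(s)|^2-|q(s)|^2=1-2\operatorname{Re}s\int_0^\tau|v|^2.\tag{9}$$

### 2.2 From the gap to a phase function

By Lemma 4 and (8), the function $\Theta=E^*/E$ is holomorphic near the closed right half-plane. Its modulus is less than $1$ for $\operatorname{Re}s>0$ and equal to $1$ on the imaginary axis. Write

$$\Theta(i\omega)=e^{-i\varphi(\omega)},\qquad\varphi(0)=0,\qquad u(\omega)=\varphi'(\omega).$$

**Lemma 5.** *The function $u$ is even and positive, with*

$$u(\omega)=\frac1{|E_\tau(i\omega)|^2}\int_0^\tau|E_t(i\omega)|^2\,dt.\tag{10}$$

*If $E(-d+i\omega)=0$, then $d\ge2/u(\omega)$.*

*Proof.* We have

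$$u(\omega)=-\frac{\Theta'(i\omega)}{\Theta(i\omega)}=\lim_{\varepsilon\downarrow0}\frac{1-|\Theta(\varepsilon+i\omega)|^2}{2\varepsilon},$$

so (10) follows from (8). If $E(-d+i\omega)=0$, then $d>0$ and $\Theta(d+i\omega)=0$. The Schwarz lemma gives $|\Theta(\varepsilon+i\omega)|\le(d-\varepsilon)/(d+\varepsilon)$ for $0<\varepsilon<d$. Hence $u(\omega)\ge2/d$. $\square$

Theorem 2(b) is thus reduced to the inequality

$$u(\omega)<M\tau\qquad\text{for all }\omega\in\mathbb R,\ \tau>0.\tag{11}$$

### 2.3 Differential equations in the frequency and the delay

Set

$$\alpha=\tau A,\qquad\gamma=K-\tau A^2,\qquad c=\tau+2\gamma,\qquad f=E(0).$$

These are real functions of $\tau$, and $f>0$ by Lemma 4.

**Lemma 6.** *There is a smooth real function $\beta$ of $\tau$ such that*

$$\dot\alpha=-\beta,\qquad\dot\beta=\frac{\alpha c}\tau,\qquad\dot\gamma=\frac{2\alpha\beta}\tau,\qquad\alpha^2+\beta^2=n^2+\gamma^2,\tag{12}$$

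$$(s^2+1)\Theta'=-(\beta+\alpha s)-(c+\tau s^2)\Theta-(\beta-\alpha s)\Theta^2.\tag{13}$$

*Moreover, with $Z(\omega)=(\beta+i\alpha\omega)e^{i\varphi(\omega)}$ and $u_\pm=c\pm2\beta$,*

$$Z(1)=-\gamma-in,\qquad u_+\le\tau f^{-2},\qquad u_-\le\tau f^2.\tag{14}$$

*Proof.* Write $p^\sharp(s)=p(-s)$ and $q^\sharp(s)=q(-s)$, and let

$$\Psi=\begin{pmatrix}p\,e^{s\tau/2}&q\,e^{-s\tau/2}\\q^\sharp e^{s\tau/2}&p^\sharp e^{-s\tau/2}\end{pmatrix}.$$

By (9) on the imaginary axis, $\det\Psi\equiv1$. The sum of the two columns is $e^{s\tau/2}R\,(E,E^*)^{\mathsf T}$. Separating the two exponentials in (6) gives

$$\dot\Psi=U\Psi,\qquad U=\begin{pmatrix}s/2&-A\\-A&-s/2\end{pmatrix}.$$

The matrix $\Psi'\Psi^{-1}$ is rational in $s$ and has trace zero. At $s=i$, the sum of the columns of $\Psi$ vanishes to order $m$, and the second column has a pole of order at most $m$. Up to a constant right factor, $\Psi$ is therefore $H(s)\operatorname{diag}((s-i)^m,(s-i)^{-m})$, with $H$ holomorphic near $i$ and $\det H=1$. So $\Psi'\Psi^{-1}$ has a simple pole at $i$, with a residue whose eigenvalues are $\pm m$. The same holds at $-i$. Thus $W=(s^2+1)\Psi'\Psi^{-1}$ is a polynomial matrix and $\det W(i)=n^2$.

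At infinity, $p=1-K/s+O(s^{-2})$ and $q=A/s+O(s^{-2})$. The entries of the first row of $\Psi'\Psi^{-1}$ are

$$p'p^\sharp-q'q^\sharp+\frac\tau2+\tau qq^\sharp=\frac\tau2+\frac\gamma{s^2}+O(s^{-3}),\qquad q'p-p'q-\tau pq=-\frac\alpha s+O(s^{-2}).$$

Changing $s$ to $-s$ exchanges both the rows and the columns of $\Psi$, so $W_{21}(s)=-W_{12}(-s)$. Hence, for some real $\beta$,

$$W=\begin{pmatrix}(c+\tau s^2)/2&\beta-\alpha s\\-\beta-\alpha s&-(c+\tau s^2)/2\end{pmatrix}.$$

Equality of the mixed derivatives of $\Psi$ reads $\dot W=(s^2+1)U'+UW-WU$. This gives the differential equations in (12), and $\det W(i)=n^2$ gives the last identity there.

The sum of the columns solves $(s^2+1)y'=Wy$, and the ratio of its entries is $\Theta$. This proves (13). Its first entry has a zero of order exactly $m$ at $i$. Taking the residue of its logarithmic derivative gives $\gamma+(\beta-i\alpha)\Theta(i)=in$, which is the formula for $Z(1)$.

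Finally, let $e_\pm=p\pm q$. Then $e_+(0)=f$, and $e_-(0)=1/f$ because $\det\Psi=1$. The first row of the equation for $\Psi\,(1,\pm1)^{\mathsf T}$, at $s=0$, gives

$$u_\pm=\tau f^{\mp2}+2\,\frac{e_\pm'(0)}{e_\pm(0)}.$$

By (9), the real polynomials $Re_\pm$ vanish neither at $0$ nor in the open left half-plane. Their logarithmic derivatives at $0$ are therefore nonpositive. Since $R'(0)=0$, the inequalities in (14) follow. $\square$

Put $L=\tau K$ and $J=u_+u_-$. From (6), (10), (12) and (13) at $s=0$, we obtain

$$\dot f=-\frac{\alpha f}\tau,\qquad u_+=u(0)=f^{-2}\int_0^\tau f^2,\qquad\dot u_\pm=1\pm\frac{2\alpha}\tau u_\pm,\tag{15}$$

$$\dot L=\gamma,\qquad\alpha^2=L-\tau\gamma=n^2+\tfrac14(\tau-u_+)(\tau-u_-),\tag{16}$$

$$J=c^2-4\beta^2=\tau^2+4L-4n^2,\qquad\dot J=2c.\tag{17}$$

### 2.4 Estimates along the delay

By (15), the derivative of $u_-/f^2$ is $f^{-2}$, which is positive and not integrable at $0$. Also $J(2n)>0$ by (17). Hence $u_-$ has exactly one zero $T$, and $0<T<2n$. Both $u_-$ and $J$ are negative before $T$ and positive after it. For $\tau>T$ we have $c=(u_++u_-)/2\ge\sqrt J$, so (17) gives

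$$c\ge\sqrt J\ge\tau-T\qquad(\tau\ge T).\tag{18}$$

Define

$$\tau_0=\inf\{\tau\mid u_-(\tau)\ge\tau\}>T,\qquad\kappa=\frac{4n^2}{4n^2-1},\qquad\rho=\frac{K+\sqrt{K^2+n^2}}n.$$

The roots of $\xi^2-2K\xi-n^2$ are $n\rho$ and $-n/\rho$. The Laplace limit enters through the next lemma.

**Lemma 7.** *One has $2\lambda n<\tau_0\le3n$, and $2\gamma\ge-\kappa\tau$ for all $\tau$. Moreover:*

*(a) if $\tau\le\tau_0$, then $\alpha\le-n$, $\gamma<0$ and $|\beta|\le\tau/2$;*

*(b) if $\tau\ge\tau_0$, then $\rho<1/\lambda$ and $\gamma\le K<\tau/3$.*

*Proof.* Write $b=-\alpha$, so that $b\to n$ as $\tau\to0$. As long as $b>0$ and $\tau<\tau_0$, the function $f$ increases. Then $u_+<\tau$ by (15), and $b>n$ by (16). By continuity, $b>n$ on all of $(0,\tau_0)$. On this interval, (7) and (15) give

$$f\ge c_n\tau^n,\qquad0<u_+\le\frac\tau{2n+1}.\tag{19}$$

Since $\int_0^\tau f^2=u_+f^2\le\tau$ by (14), we get $c_n^2\tau^{2n}\le2n+1$. As $1/c_n\le(2n)^n$, it follows that $\tau_0\le2n(2n+1)^{1/(2n)}\le3n$.

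On $(0,T)$ we have $\dot b=\beta=(u_+-u_-)/4>0$. There, let $v=u_-/\tau<0$ and $w=\tau\dot v=1+(2b-1)v$. The derivative

$$\dot w=2\dot bv+(2b-1)w/\tau$$

is negative wherever $w\le0$. If $w\le0$ at some point, then $v$ decreases from that point up to $T$, which contradicts $v(T)=0$. Thus $w>0$ on $(0,T)$, and

$$-\frac\tau{2b-1}\le u_-\le\tau\qquad\text{on }(0,\tau_0].\tag{20}$$

Together with (19), this proves (a).

Next, (15) shows that

$$u_+(t)\ge\frac t{2b(t)+1}\qquad\text{whenever }b\le b(t)\text{ on }(0,t].\tag{21}$$

This applies on $(0,T]$, where (20) and (21) give $c\ge-\tau/(4n^2-1)$, that is, $2\gamma\ge-\kappa\tau$. For $\tau\ge T$ the same bound follows from (18).

Let $\tau\le\tau_0$, and let $t$ maximize $b$ on $(0,\tau]$. At $t$, (20) and (21) give $(t-u_+)(t-u_-)\le t^2\cdot4b^2/(4b^2-1)\le\kappa t^2$. Hence, by (16),

$$b(\tau)^2\le n^2+\kappa\tau^2/4.\tag{22}$$

For every $\nu>0$, direct integration gives

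$$c_n\tau^n\exp\int_0^\tau\frac{\sqrt{n^2+\nu t^2/4}-n}t\,dt=C_n\nu^{-n/2}\exp\Big(n\,\eta\Big(\frac{\sqrt\nu\,\tau}{2n}\Big)\Big),\tag{23}$$

where $C_n=c_n(4n/e)^n$. Stirling's formula $n!=\sqrt{2\pi n}\,(n/e)^ne^{r_n}$, with $1/(12n+1)<r_n<1/(12n)$ (Robbins (1955)), gives $1\le\sqrt2\,C_n\le e^{1/(12n)}$. Also $\kappa^{-n/2}\le e^{-1/(8n)}$. Since $f=c_n\tau^n\exp\int_0^\tau(b-n)\,dt/t$, we conclude that

$$f(\tau_0)\le2^{-1/2}e^{n\eta(y)},\qquad y=\frac{\sqrt\kappa\,\tau_0}{2n}.$$

On the other hand, $u_-(\tau_0)=\tau_0$ and (14) force $f(\tau_0)\ge1$. By the concavity of $\eta$,

$$\frac{\log2}{2n}\le\eta(y)\le\sqrt{1+\lambda^2}\,\Big(\frac y\lambda-1\Big).$$

As $\lambda^2<0.44$, this gives $y/\lambda\ge1+0.288/n$. Using $\kappa^{-1/2}\ge1-1/(7n^2)\ge1-1/(14n)$, we find

$$\mu:=\frac{\tau_0}{2\lambda n}\ge\Big(1+\frac{0.288}n\Big)\Big(1-\frac1{14n}\Big)\ge1+\frac1{5n}.$$

At $\tau_0$, (17) reads $K=n^2/\tau_0-\tau_0/4+u_+/4$. By (19),

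$$\frac{2\lambda K(\tau_0)}n\le\frac1\mu-\frac{2n\lambda^2\mu}{2n+1}\le1-\lambda^2-\frac1{5n+1}+\frac{0.6\lambda^2}{2n+1}<1-\lambda^2.$$

The function $K$ is nonincreasing by (6). For $\tau\ge\tau_0$ we therefore have $\rho-1/\rho=2K/n<1/\lambda-\lambda$ and $K/\tau<(1-\lambda^2)/(4\lambda^2)<1/3$. This proves (b). $\square$

The second estimate will handle large frequencies. It need not be sharp, since we only use that $1.27<M-2$.

**Lemma 8.** *For all $\tau>0$, one has $L>3n^2/8$ and $-2\gamma<1.27\,n\rho$.*

*Proof.* Suppose that $L\le3n^2/8$ somewhere. Since $\dot L=\gamma<0$ on $(0,T]$, there is a smallest $S\ge T$ with $L(S)\le3n^2/8$, and $\gamma(S)\le0$. From $J(S)\ge0$ we get $S^2\ge5n^2/2\ge10$.

At $S$, (18) gives $|\gamma|\le S/2$, so $\gamma^2\le S|\gamma|/2\le\alpha^2/2$ by (16). Then $\beta^2\le n^2-\alpha^2/2$, and hence $\alpha\beta\le n^2/\sqrt2$.

By (12) and the identity $\alpha^2/\tau=K-\gamma$,

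$$\frac d{d\tau}\,\frac{\alpha\beta+\gamma}{\tau^2}=\frac{2\alpha^2-n^2+2(K-1/\tau)\gamma-3\gamma^2}{\tau^2}\le-2\dot K-\frac{n^2}{\tau^2}+\frac{(K-1/\tau)^2}{3\tau^2}.$$

For $\tau\ge S$, both $K$ and $1/\tau$ lie in $(0,3n^2/(8S)]$, so $(K-1/\tau)^2\le9n^2/160$. Also $-T/2\le\gamma\le K$ by (18), so $\alpha$, $\beta$ and $\gamma$ are bounded on $[S,\infty)$. Integrating over this interval and multiplying by $S$, we obtain

$$2L(S)\ge n^2-\frac{(\alpha\beta+\gamma)(S)}S-\frac{3n^2}{160}\ge n^2\Big(1-\frac1{\sqrt{20}}-\frac3{160}\Big)>\frac{3n^2}4.$$

This is a contradiction, and the first assertion follows.

Now suppose that a number $g$ satisfies

$$0<g\le\tau/2,\qquad g(\tau-g)\le n^2-L.\tag{24}$$

Then $g^2<5n^2/8$ and $g\tau<5n^2/4$, so $K=L/\tau>3g/10$. For $\xi=8g/5$, we get $\xi^2-2K\xi<8g^2/5<n^2$. Hence $\xi<n\rho$, that is, $2g<\frac54n\rho$.

If $\tau\ge T$ and $\gamma<0$, then $g=-\gamma$ satisfies (24), by (18) and $L-\tau\gamma=\alpha^2\le n^2+\gamma^2$. This settles the case $\tau\ge T$.

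If $\tau<T$, then $g=\tau/2$ satisfies (24) because $J<0$. Thus $-2\gamma\le\kappa\tau<\frac54\kappa\,n\rho$, and $\frac54\kappa\le\frac{80}{63}<1.27$ for $n\ge4$. For $n=2$, one has $k_\pi(t)=\frac2\pi\cos t$, so $J(\pi)=\pi^2-8>0$ and $T<\pi$. For $\tau<T$ we then have $K\ge2/\pi$, $n\rho>2.7$ and $-2\gamma\le\kappa\tau<3.4$, which suffices. $\square$

### 2.5 Proof of Theorem 2(b)

We prove (11). Fix $\tau$. Write $Z=X+iY$ for the function of Lemma 6, and put

$$r(\omega)=|Z(\omega)|=\sqrt{\beta^2+\alpha^2\omega^2},\qquad\xi(\omega)=\frac\tau2(\omega^2-1).$$

Equation (13) on the imaginary axis, together with (12) and (16), gives

$$\xi\,\frac{u-\tau}\tau=-(\gamma+X),\tag{25}$$

$$(\xi-\gamma)^2-r^2=\xi^2-2K\xi-n^2=(\xi-n\rho)(\xi+n/\rho).\tag{26}$$

By (25), $u\to\tau$ as $\omega\to\infty$. Suppose that (11) fails. Then $u$ has a global maximum at some $\omega_*\ge0$, with $u(\omega_*)\ge M\tau>3\tau$.

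*Step 1: if $\tau\le\tau_0$, then $\omega_*>1$.*

The function $t\mapsto\varphi_t(1)$ is continuous, and it tends to $0$ as $t\to0$ by (7). Suppose that it equals $\pi/2$ at some $t\le\tau_0$. At that delay $X(1)=-\alpha$, so $\gamma=\alpha<0$ by (14). Then (16) gives $\gamma^2>t|\gamma|$, contrary to $2\gamma\ge-\kappa t$.

Since $\varphi_t$ is increasing in $\omega$, we have $0\le\varphi_t(\omega)<\pi/2$ for $0\le\omega\le1$ and $t\le\tau_0$. By (6),

$$\partial_t\log|E_t(i\omega)|=-A\cos\varphi_t(\omega)>0.$$

So (10) gives $u\le\tau$ on $[0,1]$, which proves the claim.

*Step 2: $-n/\rho<\xi(\omega_*)<n\rho$.*

Otherwise $|X|\le r\le|\xi-\gamma|$ at $\omega_*$, by (26). Since $u/\tau=(\xi-\gamma-X)/\xi$ is positive, it follows that

$$u/\tau\le2-2\gamma/\xi.$$

If $\xi\ge n\rho$, Lemma 8 gives $u/\tau<3.27<M$. If $\xi\le-n/\rho$, then $\omega_*<1$, so $\tau>\tau_0$ by Step 1. Lemma 7(b) then gives

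$$u/\tau\le2+2K\rho/n=1+\rho^2<M.$$

Both cases contradict the choice of $\omega_*$.

Let $I$ be the closed interval with endpoints $\omega_*$ and $1$. By Step 2 and (26),

$$r>|\xi-\gamma|\quad\text{on }I.\tag{27}$$

In particular $\omega_*>0$, because the left side of (26) at $\omega=0$ is $J/4$, which is positive for $\tau>\tau_0$. On $I$, set $\chi=\alpha\beta/r^2$. Differentiating $Z$ gives

$$X'=\frac{\alpha^2\omega}{r^2}X-(u+\chi)Y,\qquad Y'=\frac{\alpha^2\omega}{r^2}Y+(u+\chi)X.\tag{28}$$

*Step 3: $|\chi|<\tau$ on $I$.*

If $\tau\le\tau_0$, then $I\subset[1,\infty)$, and $|\chi|\le|\beta/\alpha|<\tau$ by Lemma 7(a).

Let $\tau>\tau_0$, so that $\tau>2$. For $\omega\ge1/4$ we have $|\chi|\le1/(2\omega)\le2$. If $\omega\in I$ and $\omega<1/4$, then $\omega_*\le\omega$. By (25) and Lemma 7(b),

$$r(\omega)\ge r(\omega_*)\ge X(\omega_*)>\tfrac{15}{16}\tau-\tfrac13\tau>\tfrac12\tau.$$

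Also $\alpha^2=\tau(K-\gamma)<\tau^2$, since $K<\tau/3$ and $\gamma\ge-\tau/2$. Hence $|\chi|\le|\alpha|/r<2$.

*Step 4: $Y(\omega_*)>0$.*

Differentiate (25) at $\omega_*$, where $u'=0$, and use (28). This gives

$$(u+\chi)Y=\omega_*\Big(u-\tau+\frac{\alpha^2X}{r^2}\Big).$$

By Lemma 7, $\gamma<\tau/3<(u-\tau)/6$. Hence

$$X=-\gamma-\tfrac12(\omega_*^2-1)(u-\tau)>-\tfrac12\omega_*^2(u-\tau).$$

Since $\alpha^2\omega_*^2\le r^2$, the product $(u+\chi)Y$ is positive. So is $u+\chi$, by Step 3.

*Step 5: conclusion.*

By (14), $Y(1)=-n<0$. Thus $\omega_*\ne1$, and $Y$ vanishes in the interior of $I$. Let $\omega_1$ be its zero in $I$ closest to $\omega_*$. Then $Y'(\omega_1)\le0$ if $\omega_*<1$, and $Y'(\omega_1)\ge0$ if $\omega_*>1$. In both cases $\xi Y'\ge0$ at $\omega_1$.

At that point $|X|=r>|\xi-\gamma|$, so the positivity of $(\xi-\gamma-X)/\xi$ forces $\xi X<0$. By (28),

$$u(\omega_1)+\chi(\omega_1)\le0.\tag{29}$$

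If $\omega_1>1$, then $X=-r$ and $r^2\ge\alpha^2+\beta^2>\gamma^2$, so $\gamma+X<0$ at $\omega_1$. If $\omega_1<1$, then

$$X(\omega_1)=r(\omega_1)\ge r(\omega_*)\ge X(\omega_*)>-\gamma,$$

where the last inequality comes from (25). In either case, (25) gives $u(\omega_1)>\tau$. By Step 3, this contradicts (29).

Thus (11) holds, and Lemma 5 completes the proof. $\square$

### 2.6 Proof of Theorem 2(c)

Let $n\to\infty$ through even values. We first locate $T$. On $(0,T]$, (16) and (19) give $b^2\ge n^2+\nu\tau^2/4$, where $b=-\alpha$ and $\nu=2n/(2n+1)$. By (23), (14), (21) and (22),

$$\tfrac12\exp\Big(2n\,\eta\Big(\frac{\sqrt\nu\,T}{2n}\Big)\Big)\le f(T)^2\le\frac T{u_+(T)}\le2b(T)+1=O(n).$$

Hence $\limsup T/n\le2\lambda$.

On $[T,\tau_0]$ we have $0\le u_-\le3n$ and $\dot u_-\ge1+\frac23u_-$, so $\tau_0-T=O(\log n)$. Since $\tau_0>2\lambda n$ and $J(T)=0$, we obtain

$$\frac Tn\to2\lambda,\qquad\frac{K(T)}T=\frac{n^2}{T^2}-\frac14\to\frac{M-2}4.\tag{30}$$

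By (12), $\ddot\alpha+(c/\tau)\alpha=0$. On $[T+\sqrt n,\,T+2\sqrt n]$, (18) gives $c/\tau\ge1/(4\sqrt n)$. By Sturm's comparison theorem, every closed subinterval of length $2\pi n^{1/4}$ contains a zero of $\alpha$. For large $n$ the interval thus contains two consecutive zeros. At one of them, which we call $\tau_n$, we have $\beta=-\dot\alpha\ge0$.

At $\tau_n$ we therefore have $\gamma=K$ and $\beta=\sqrt{n^2+K^2}$. For $\tau\ge T$,

$$|\dot K|=\frac{K-\gamma}\tau\le\frac{K(T)}T+\frac12=O(1),$$

so $K(\tau_n)=K(T)+O(\sqrt n)$. By (30), at $\tau=\tau_n$,

$$\frac c\tau\to\frac M2,\qquad\frac\beta\tau\to\Big(\frac{M-1}4+\frac{(M-2)^2}{16}\Big)^{1/2}=\frac M4.$$

For this delay, let $h_n(\zeta)=\Theta(\zeta/\tau_n)$, $\zeta\ge0$. This function is real, with $|h_n|\le1$ and $h_n(0)=1$. By (13),

$$\Big(1+\frac{\zeta^2}{\tau_n^2}\Big)h_n'=-\frac\beta{\tau_n}(1+h_n^2)-\Big(\frac c{\tau_n}+\frac{\zeta^2}{\tau_n^2}\Big)h_n.$$

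Hence $h_n$ converges, uniformly on compact intervals, to the solution of $h'=-\frac M4(1+h)^2$ with $h(0)=1$, namely

$$h(\zeta)=\frac{2-M\zeta}{2+M\zeta}.$$

This function changes sign at $2/M=\delta_*$. So, for large $n$, $h_n$ has a zero $\zeta_n$ with $\zeta_n\to\delta_*$, and $E(-\zeta_n/\tau_n)=0$. In the original variables, with the delay $\tau$ fixed, it remains to take $\theta_{0,n}=\tau_n/\tau$ and $x_n=\sigma_0-\zeta_n/\tau$. $\square$

## 3. Illustrative examples

### 3.1 The real root of the second-order equation

Take $\sigma_0=0$ and $\tau=1$. For every even $n$, Lemma 4 gives $\Delta(0)>0$. If $\alpha_{n-1}>0$, then $\Delta(s)\to-\infty$ as $s\to-\infty$, so $\Delta$ has a negative real root. For $n=2$, Mazanti et al. (2020) give

$$\alpha_1=2\theta_0\,\frac{\theta_0\cos\theta_0-\sin\theta_0}{\theta_0^2-\sin^2\theta_0},$$

and the first interval on which this is positive is $4.493\ldots<\theta_0<7.725\ldots$ The real root they observed numerically reaches a local maximum of about $-1.437$ at $\theta_0\approx7.54$, close to the right end of this interval.

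The frequencies constructed in Section 2.6 are likewise right ends of intervals on which $\alpha_{n-1}>0$. The configuration seen numerically in order two is thus of the kind that approaches the bound in high order.

### 3.2 Application to vibration suppression

By Theorem 2(b) and the spectral decomposition for retarded equations (Hale and Verduyn Lunel (1993), Chapter 7), every real solution of the designed equation satisfies, as $t\to\infty$,

$$y(t)=e^{\sigma_0t}\Big(\pi_1(t)\cos\theta_0t+\pi_2(t)\sin\theta_0t+O\big(e^{-\delta_*t/\tau}\big)\Big),$$

where $\pi_1$ and $\pi_2$ are polynomials of degree less than $n$. The implied constant depends on the equation and on the initial data.

An example is the single-delay resonator of Mazanti et al. (2020), with characteristic function

$$s^2+\frac2\tau\big((-1)^je^{-s\tau}-1\big)s+\omega^2,\qquad\tau=\frac{j\pi}\omega,\quad j=1,2,\dots$$

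Apart from the double roots $\pm i\omega$, all its roots satisfy $\operatorname{Re}s<-\delta_*\omega/(j\pi)$.

A flatter notch is obtained by assigning $\pm i\omega$ with multiplicity $4,6,\dots$ in an equation of the same order. By (5), the coefficients come from one positive definite linear system. Whatever the even order, the frequency and the delay, every unassigned root satisfies $|e^{s\tau}|<e^{-\delta_*}<0.544$. These statements concern the resonator alone. The stability of its interconnection with a primary structure must be checked separately.

### 3.3 Equations of odd order

The assumption that $n$ is even cannot be dropped. For $n=1$, assigning the roots $\pm i$ requires $\alpha_0=1/\sin\tau$ and $a_0=-\cot\tau$. If $\pi<\tau<2\pi$, then $\Delta(0)=\tan(\tau/2)<0$. Hence $\Delta$ has a positive real root, and the assigned pair is not dominant.

## 4. Concluding remarks

For equations (1) of even order, a nonreal conjugate pair of maximal multiplicity lies more than $\delta_*/\tau$ to the right of the rest of the spectrum. The number $\delta_*=2\lambda^2/(1+\lambda^2)$ is the infimum of the product of the delay and the gap over all even orders and all frequencies, and it is not attained.

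We have not determined the best constant for a fixed order. For $n=2$, the computations recalled in Section 3.1 suggest a value near $1.437$. It would be interesting to know whether these constants decrease with $n$, and how fast they converge to $\delta_*$.
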